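# Tolls for selfish users with nonlinear preferences in multicommodity networks: when they exist and how large they must be

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer, Jain and Mahdian showed that edge tolls can make a minimum average latency flow an equilibrium in any multicommodity network, provided that each infinitesimal user minimizes a linear function of latency and toll. We determine exactly how far linearity can be relaxed.

We allow any disutility that is nondecreasing in the latency $\ell$ and continuous and strictly increasing in the total toll $x$. A population of such users admits optimal tolls in every network if and only if it has a *sublinear premium*. Roughly, the extra amount its members would pay to avoid a given delay must be uniformly sublinear in the toll they already pay. Thus tolls exist for the disutilities $\alpha\ell+x^\beta$ with fixed $\beta>0$ and bounded $\alpha$. They can fail to exist for $\ell+\ln(1+x)$, even when all users are identical.

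We also determine the size of the tolls. Consider networks with $m$ edges and $K$ sources, where $3\le K\le m$, and normalize path latencies at the optimum and values of time to be at most one. For linear users the worst-case toll is $K^{\Theta(m)}$, which is superexponential in $m$ when $K$ grows. For the disutility $\varepsilon\ell+\ln(1+x)$, the threshold on $\varepsilon$ below which optimal tolls always exist is $K^{-\Theta(m)}$.

Finally, the existence theorem extends to general nonatomic congestion games.

## 1 Introduction

We study which preferences of selfish users can be steered to a social optimum by anonymous tolls. Users are infinitesimal, and each picks a path in a congested network according to its latency and its total toll. The network owner puts one nonnegative toll on each edge. She wants a flow of minimum average latency to be an equilibrium, or *Nash flow*.

For identical linear users, marginal cost tolls achieve this [3]. Cole, Dodis and Roughgarden [9] treated a single commodity whose users minimize $\alpha\ell+x$ with different values of time $\alpha$. Fleischer [12] showed that tolls linear in the maximum path latency suffice for a single source. The multicommodity case was settled by Fleischer, Jain and Mahdian [13], Karakostas and Kolliopoulos [19], and Yang and Huang [26]. The main theorem of [13] implies that, for linear users, tolls enforce every congestion that cannot be lowered on one edge without being raised on another.

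Later work covers continuously distributed values of time [20], abstract resource allocation games [16], heterogeneous valuations of destinations [24], and flows over time [15]. In these pricing results the toll enters the user's cost linearly, so tolls can be obtained as Lagrange multipliers. Traffic equilibria with nonadditive path costs have long been studied [14], but we know of no characterization of the preferences for which optimal tolls exist.

We give such a characterization. The relevant quantity is the *premium*: how much more a user would pay to avoid a given delay, as a function of what she already pays. For linear users it is constant. We show that optimal tolls exist in every network if and only if it is sublinear in the sense of Definition 1 (Theorem 4.1). With a single source, a bounded premium at toll zero is enough (Theorem 3.1).

A fixed point theorem alone does not give this. The target flow leaves no spare capacity and nobody may stay at home, so nothing obviously keeps prices finite. Raising one toll to deter one group can make another group care less about further charges. We control this feedback through the subdeterminants of the shortest path constraints. The proof does not yield an efficient algorithm for nonlinear users.

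The same subdeterminants bound the tolls. In [13] tolls are bounded using inverses of $m\times m$ sign matrices, and a $2^{\Omega(m)}$ lower bound is given for an abstract congestion game. For normalized linear users and $K\ge2$ sources we prove the upper bound $2m(K-1)^m$. For $3\le K\le m$ we prove a lower bound of $K^{\Omega(m)}$, in networks and with identical users (Theorem 5.1). The same networks show that the growth of the premium allowed by our existence theorem is best possible, up to a constant in the exponent.

The closest work on size concerns edge weights that preserve shortest paths. Bernstein, Bodwin and Wein [4] and Wang and Wein [25] prove exponential lower bounds. The preprint [28] finds, in that setting, the transition between two and three sources that also appears here. Chains of forced doublings, as in [4, 28], gain a constant factor per edge. Our construction gains a factor $K^{\Omega(1)}$ per edge and needs a different mechanism.

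## 2 Problem Statement and Preliminaries

**Multicommodity networks.** A network is a directed graph $G=(V,E)$ with $m$ edges, a continuous nondecreasing latency function $l_e:[0,\infty)\to[0,\infty)$ on each edge, and finitely many commodities. Commodity $i$ has a source, a different destination, and a demand $d_i>0$. Its set $\mathcal P_i$ of simple paths is nonempty. We write $K$ for the number of *distinct sources*. The incidence vector of a path $p$ is $\chi_p$, and $y(p)=y\cdot\chi_p$ for $y\in\mathbb R^E$.

**Users.** The users of commodity $i$ are described by a measure $\mu_i$ of mass $d_i$ on a space of types. Type $a$ has a real disutility $U_a(\ell,x)$ for a trip with latency $\ell\ge0$ and total toll $x\ge0$. Throughout, $U_a(\ell,x)$ is measurable in $a$, nondecreasing in $\ell$, and continuous and strictly increasing in $x$. Users are *linear* if $U_a=\alpha_a\ell+x$. "Every user" means all but a set of measure zero.

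A *flow* measurably assigns to each type of commodity $i$ a probability distribution on $\mathcal P_i$. Its *congestion* $g\in\mathbb R^E$ lists the mass on each edge. The congestions form the polytope $\sum_i d_i\,\mathrm{conv}\{\chi_p:p\in\mathcal P_i\}$. Put $l_p(g)=\sum_{e\in p}l_e(g_e)$.

**Enforceable congestions.** Given tolls $\tau\ge0$, a flow with congestion $g$ is a *Nash flow* if every user takes only paths minimizing $U_a(l_p(g),\tau(p))$. The tolls *enforce* $g$ if some Nash flow has congestion $g$.

A congestion $g$ is *optimal* if it minimizes $\sum_e g_el_e(g_e)$. It is *minimally feasible* if no other congestion $h$ satisfies $h\le g$. Below any congestion lies a minimally feasible one. Hence some optimal congestion is minimally feasible, and the same holds for any nondecreasing objective that attains its minimum.

**The premium.** For $L,X\ge0$, let $W_L(X)$ be the least $B\ge0$ such that every user satisfies

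$$U_a(L,x)\le U_a(0,x+B)\qquad\text{for all }x\in[0,X].$$

If there is no such $B$, put $W_L(X)=\infty$. Otherwise the least one exists by continuity.

DEFINITION 1. *The premium is* sublinear *if for all $L,\varepsilon>0$ there is an $X\ge0$ with $W_L(X)\le\varepsilon X$.*

**Polyhedral and fixed point preliminaries.** We use the following standard facts; see [23] for the first three.

FACT 2.1.

1. *A point of a pointed polyhedral cone in $\mathbb R^m$ is a sum of at most $m$ vectors on extreme rays.*
2. *An $r\times r$ matrix with entries in $\{0,\pm1\}$ has determinant at most $r^{r/2}$ in absolute value.*
3. *The signed fundamental cycles of a spanning tree of a directed graph are the rows of a totally unimodular matrix.*
4. *(Kakutani.) A correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.*

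## 3 Existence of optimal tolls

Put

$$\Delta=\min\{\max(K-1,1)^m,\ m^{m/2}\}.$$

Given tolls $\tau$, call $p\in\mathcal P_i$ *$B$-cheap* if $\tau(p)\le B+\min_{q\in\mathcal P_i}\tau(q)$. The first lemma says that, against users who take only $B$-cheap paths, large tolls achieve nothing that moderate tolls cannot. It uses the cone decomposition familiar from proximity theorems [10].

LEMMA 3.1. *Let $\tau\ge0$ and $B>0$. Let $h$ be the congestion of a flow that uses only $B$-cheap paths, and let $g$ be any congestion. Then some $\tau'\in[0,m\Delta B]^E$ satisfies $\tau'\cdot(h-g)\ge\tau\cdot(h-g)$.*

*Proof.* We first find vectors $\sigma,q_i\in\mathbb R^E$ and an integer matrix $A$ with $m$ columns such that:

- (a) $A$ contains the rows of the identity matrix, and $A\sigma\ge0$;
- (b) $\sigma\cdot(\chi_p-q_i)=\tau(p)-\min_{q\in\mathcal P_i}\tau(q)$ for all $p\in\mathcal P_i$;
- (c) $\chi_p-q_i$ is a sum of rows of $A$ for all $p\in\mathcal P_i$;
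- (d) all subdeterminants of $A$ have absolute value at most $\Delta$.

We give one construction for each term of the minimum defining $\Delta$.

In the first, $\sigma=\tau$ and $q_i$ is the incidence vector of a cheapest path in $\mathcal P_i$. The matrix $A$ consists of the identity and all rows $\chi_p-q_i$. Its subdeterminants are at most $m^{m/2}$.

For the second, fix one source. Let $\pi(v)$ be the $\tau$-distance from it to $v$, truncated at $\sum_e\tau_e$, and put

$$\sigma_{uv}=\tau_{uv}+\pi(u)-\pi(v)\ge0. \tag{3.1}$$

Commodities with this source get $q_i=0$. For every other source $s$, choose a $\sigma$-shortest path tree on the vertices reachable from $s$. Let $q^s_v$ be the incidence vector of its path to $v$. Add to the identity the block of rows

$$q^s_u+\chi_{uv}-q^s_v\qquad(uv\in E,\ u\text{ reachable from }s).$$

A commodity from $s$ to $t$ gets $q_i=q^s_t$. Then (a) and (b) are immediate, and (c) follows by telescoping. Each of the $K-1$ blocks is totally unimodular by Fact 2.1. Given a square submatrix, expand its determinant along the identity rows, and then apply Laplace expansion block by block. This gives at most $\max(K-1,1)^m$ terms, one for each assignment of the remaining columns to the blocks, and each term is $0$ or $\pm1$.

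Now write $\sigma$ as a sum of at most $m$ nonzero vectors $y$ on extreme rays of the pointed cone $\{y:Ay\ge0\}$. Each summand satisfies $0\le Ay\le A\sigma$. An extreme ray is determined by $m-1$ independent rows of $A$. By Cramer's rule, the nonzero entries of $Ay$ are proportional to nonzero subdeterminants of $A$, so they are within a factor $\Delta$ of each other.

Call a summand *large* if all nonzero entries of $Ay$ exceed $B$. Let $\tau'$ be the sum of the other summands. Each of these lies in $[0,\Delta B]^E$, so $\tau'\in[0,m\Delta B]^E$.

Let $y$ be large. By (c), $y(p)\ge y\cdot q_i$ for every $p\in\mathcal P_i$. If $p$ is $B$-cheap, then by (a) and (b) each row in the sum (c) has value at most $B$ at $\sigma$. Such a row vanishes at $y$, so $y(p)=y\cdot q_i$. It follows that $y\cdot h\le y\cdot g$.

Therefore $\tau'\cdot(h-g)\ge\sigma\cdot(h-g)$. By (b), $\sigma(p)-\tau(p)$ is constant on each $\mathcal P_i$, so $\sigma\cdot(h-g)=\tau\cdot(h-g)$. □

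The next step combines the price player of Arrow and Debreu [2] with the usual treatment of nonatomic games [22].

LEMMA 3.2. *Let $B>0$ and $Q=[0,2m\Delta B]^E$. Let $c_a(p,\tau)$ be measurable in $a$ and continuous in $\tau\in Q$. Suppose that for every user and every $\tau\in Q$, all paths minimizing $c_a(\cdot,\tau)$ are $B$-cheap. Then for every congestion $g$ there are $\tau\in Q$ and a flow on minimizing paths whose congestion $h$ satisfies $h\le g$ and $\tau\cdot h=\tau\cdot g$.*

*Proof.* Let $M_a(\tau)$ be the set of minimizing paths of user $a$. Let $\Phi(\tau)$ be the set of congestions of flows on such paths. Grouping users by commodity and by the set $M_a(\tau)$ shows that $\Phi(\tau)$ is a nonempty polytope. Its support function is

$$b\mapsto\sum_i\int\max_{p\in M_a(\tau)}b(p)\,d\mu_i(a).$$

If $\tau^n\to\tau$, then for each $a$ we have $M_a(\tau^n)\subseteq M_a(\tau)$ for large $n$. By Fatou's lemma the support function is upper semicontinuous in $\tau$, so $\Phi$ has closed graph.

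Apply Kakutani's theorem on the product of $Q$ and the polytope of congestions. It gives $(\tau,h)$ such that $h\in\Phi(\tau)$ and $\tau$ maximizes $\tau\cdot(h-g)$ over $Q$. Let $\eta=\sum_e(h_e-g_e)^+$. With $\tau'$ from Lemma 3.1,

$$2m\Delta B\,\eta=\tau\cdot(h-g)\le\tau'\cdot(h-g)\le m\Delta B\,\eta .$$

Hence $\eta=0$, which gives both claims. □

THEOREM 3.1. *Let $g$ be minimally feasible, let all path latencies at $g$ be at most $L$, and let $0\le B<\infty$.*

1. *If $W_L(2m^2\Delta B)\le B$, then $g$ is enforced by tolls that are at most $2m\Delta B$.*
2. *If $K=1$ and $W_L(0)\le B$, then $g$ is enforced by tolls that are at most $B$.*

*Proof.* If $B=0$, then under zero tolls every user is indifferent among all her paths, and we are done. Assume $B>0$.

For part 1, take $c_a(p,\tau)=U_a(l_p(g),\tau(p))$. Let $\tau\in Q$, and let $q$ be a cheapest path in $\mathcal P_i$. Its toll $x$ is at most $2m^2\Delta B$. If $\tau(p)>x+B$, then

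$$c_a(p,\tau)>U_a(0,x+B)\ge U_a(L,x)\ge c_a(q,\tau).$$

So Lemma 3.2 applies. Minimal feasibility gives $h=g$, and the flow is therefore a Nash flow.

For part 2, take $c_a(p,\tau)=U_a\big(l_p(g),\tau(p)-\min_{q\in\mathcal P_i}\tau(q)\big)$. The same inequalities hold with $x=0$, and Lemma 3.2 again gives a flow with congestion $g$. It is a Nash flow for the tolls $\sigma$ of (3.1). Under $\sigma$, each commodity has a free path and every used path costs at most $B$.

Now lower all tolls above $B$ to $B$. Used paths and free paths are unaffected. An affected path has disutility at least $U_a(0,B)\ge U_a(L,0)$, so it is no better than a free path. □

COROLLARY 3.1. *If the premium is sublinear, every minimally feasible congestion is enforceable. In particular, tolls enforce an optimal congestion.*

*Proof.* Apply Definition 1 with $\varepsilon=1/(2m^2\Delta)$, and take $B=\varepsilon X$. □

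COROLLARY 3.2. *Let all path latencies at $g$ be at most $L$.*

1. *If users are linear with $\alpha_a\le\alpha_{\max}$, and $g$ is enforceable, then tolls that are at most $2m\Delta\alpha_{\max}L$ enforce it.*
2. *If all users have disutility $\varepsilon\ell+\ln(1+x)$ with $\varepsilon L\le1/(4m^2\Delta)$, and $g$ is minimally feasible, then $g$ is enforceable.*

*Proof.* For part 1 we may assume $B=\alpha_{\max}L>0$. Apply Lemma 3.2 to the costs $\alpha_al_p(g)+\tau(p)$. This gives tolls $\tau$ and a flow $f$ with congestion $h$. Let $f^*$ be a Nash flow with congestion $g$ for some tolls $\tau^*$. Write $C(\cdot)$ for the integral of $\alpha_al_p(g)$ over a flow.

Since $C(f^*)+\tau^*\cdot g\le C(f)+\tau^*\cdot h$ and $h\le g$, we have $C(f^*)\le C(f)$. Hence $C(f^*)+\tau\cdot g\le C(f)+\tau\cdot h$. As $f$ minimizes every user's cost under $\tau$, so does $f^*$.

For part 2, $W_L(X)=(e^{\varepsilon L}-1)(1+X)$ and $e^{\varepsilon L}-1<1/(2m^2\Delta)$. So Theorem 3.1 applies for large $B$. □

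In one common case, tolls that enforce $g$ do so in every equilibrium. Suppose that $U_a=\ell+\varphi_a(x)$ and that latencies are strictly increasing. Take two Nash flows for the same tolls, with congestions $g$ and $h$, and add each user's two equilibrium inequalities. The terms $\varphi_a$ cancel. Integrating gives $\sum_e(l_e(g_e)-l_e(h_e))(g_e-h_e)\le0$, so $g=h$.

## 4 A characterization of the users that can be tolled

We now prove the converse of Corollary 3.1. All our examples come from the next lemma. Given positive edge lengths $w$, call the $w$-shortest paths of a commodity its *geodesics*.

LEMMA 4.1. *Fix a graph, commodities, lengths $w_e>0$ and numbers $\lambda_e\ge0$. Suppose that every edge lies on a geodesic, and that $\lambda(p)$ is constant on the geodesics of each commodity. Then there are latency functions with a unique optimal congestion $g$, and $l_e(g_e)=\lambda_e$ for all $e$. Moreover, for any users and any tolls enforcing $g$:*

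1. *in a Nash flow with congestion $g$, every user takes only geodesics;*
2. *all geodesics of a commodity have the same toll.*

*Proof.* Split each demand evenly among its geodesics, and let $g>0$ be the resulting congestion. Every congestion $h$ has $w\cdot h\ge w\cdot g$, so

$$\sum_e w_e(g_e-h_e)^+\le\sum_e w_e(h_e-g_e)^+. \tag{4.1}$$

Let $C=\max_e\lambda_e/w_e$, and choose $M$ with $Mg_e>Cw_e$ for all $e$. Put $l_e(z)=\lambda_e+M(z-g_e)^+$. By (4.1),

$$\sum_e h_el_e(h_e)\ge\lambda\cdot g+\sum_e(Mg_e-Cw_e)(h_e-g_e)^+ .$$

The right side exceeds $\lambda\cdot g$ unless $h\le g$, in which case (4.1) gives $h=g$. So $g$ is the unique optimum.

Any flow with congestion $g$ has total length $w\cdot g$, which proves part 1. The geodesics of a commodity have equal latency, so each user takes only the cheapest of them. Thus $\tau\cdot g$ is the demand-weighted sum of the *minimum* geodesic tolls. By the definition of $g$, it is also the demand-weighted sum of the *average* geodesic tolls. This proves part 2. □

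THEOREM 4.1. *Let $\mu$ be a probability distribution on types, and consider all networks in which $\mu_i=d_i\mu$ for every $i$. The following are equivalent.*

1. *The premium of $\mu$ is sublinear.*
2. *In every such network, every minimally feasible congestion is enforceable.*
3. *In every such network, some optimal congestion is enforceable.*

*Proof.* It remains to show that 3 implies 1. Fix $L,\varepsilon>0$ and an integer $R\ge2+6/\varepsilon$. Take layers $V_0,\dots,V_R$ of three vertices each. Join every two vertices of consecutive layers, in both directions, by *fast* edges with $w=1$ and $\lambda=0$. Choose $v_j\in V_j$ for each $j$, and add two *slow* edges $v_0v_2$ and $v_2v_0$ with $w=3/2$ and $\lambda=L$. Every ordered pair of distinct vertices is a commodity of unit demand.

Every edge is itself a geodesic. A simple path has at most one slow edge, and has one exactly when its length is not an integer. So Lemma 4.1 applies. Let $\tau$ enforce the optimum.

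For a fast edge $bc$ put $\rho(b,c)=\tau_{bc}+\tau_{cb}$. Let $\{b,b',b''\}$ be a layer, and let $c$ range over the adjacent layers. The paths $bcb'$ and $b'cb$ are geodesics, so $\rho(b,c)+\rho(b',c)$ does not depend on $c$. The same holds for the pairs $b,b''$ and $b',b''$. Adding the first two sums and subtracting the third shows that $\rho(b,c)$ does not depend on $c$. By symmetry and connectivity, $\rho$ is a constant $\gamma$. In particular, every fast edge has toll at most $\gamma$.

Put $X=(R-2)\gamma/2$. The path $v_2v_3\cdots v_R$ and its reverse have total toll $2X$. Assume that the forward path has toll at least $X$; otherwise reverse all paths below. Let $x_j$ be the toll of $v_2\cdots v_j$. Then $x_2=0$, $x_R\ge X$, and $0\le x_{j+1}-x_j\le\gamma$.

The path $v_0v_2\cdots v_j$ is a geodesic. So every user traveling from $v_0$ to $v_j$ has latency $L$ and pays at least $x_j$. She could instead take $v_0v_1v_2\cdots v_j$, with latency zero and toll at most $x_j+2\gamma$. Hence $U_a(L,x_j)\le U_a(0,x_j+2\gamma)$ for all $j\ge2$ and $\mu$-almost all $a$.

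Given $x\in[0,X]$, choose $j$ with $x\le x_j\le x+\gamma$. Then

$$U_a(L,x)\le U_a(L,x_j)\le U_a(0,x+3\gamma).$$

Thus $W_L(X)\le3\gamma\le\varepsilon X$. □

EXAMPLE 1. A linear population admits optimal tolls in every network exactly when $\alpha_a$ is essentially bounded. For $U_a=\alpha_a\ell+x^\beta$ with bounded $\alpha_a$, the premium is $O(1)$ if $\beta\ge1$ and $O(1+X^{1-\beta})$ if $0<\beta<1$, so optimal tolls always exist. For $U=\alpha\ell+\ln(1+x)$ with $\alpha>0$, the premium is $(e^{\alpha L}-1)(1+X)$, so some network has no optimal tolls.

## 5 A matching lower bound on the tolls

Both parts of Corollary 3.2 are tight up to the constant in the exponent.

THEOREM 5.1. *There are constants $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $3\le K\le m$. There are a number $Z\ge K^{cm}$ and a network with at most $m$ edges and at most $K$ sources, whose optimal congestion $g$ is unique and has all path latencies at most $1$, such that:*

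1. *if all users have disutility $\ell+x$, any tolls enforcing $g$ include a toll of at least $Z/4$;*
2. *if all users have disutility $\varepsilon\ell+\ln(1+x)$ with $\varepsilon\ge2/Z$, no tolls enforce $g$.*

The proof has three steps. We find a sparse graph whose shortest paths have a large determinant. We turn this determinant into a large ratio between two unknowns of a linear system. Finally, we make the tolls solve that system.

**Shortest paths with a large determinant.** The paths below are a randomized variant of the digital line segments of [8]. The eigenvalue count is the trace method of Chazelle and Lvov [7], which was applied to shortest paths in [5].

LEMMA 5.1. *There is a constant $c_0>0$ such that, for every integer $k\ge3$, some acyclic graph $\Gamma$ with positive lengths and at most $16k^6$ edges has the following property. For some $N\in[k^6/68,\,k^6]$, it has $N$ paths and $N$ edges whose incidence matrix $D$ satisfies $|\det D|\ge(c_0k)^N$. Each of these paths is the unique shortest path between its ends, and they start at no more than $k^4$ distinct vertices.*

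*Proof.* Let $J=k^2$. Choose $\rho_1,\dots,\rho_J$ independently and uniformly from $\{\frac12,\frac32,\dots,k-\frac12\}$. The vertices are the pairs $(j,z)$ with $0\le j\le J$ and $z\in\{1,\dots,2J\}^2$. For $b\in\{0,1\}^2$, join $(j-1,z)$ to $(j,z+b)$, when the latter exists, by an edge of length $1+\rho_j(b_1+b_2)$.

For each start $z\in\{1,\dots,J\}^2$ and direction $\theta\in\{1,\dots,k\}^2$, define a *line*. It begins at $(0,z)$, and its $j$th step has $b_i=1$ exactly when $\theta_i>\rho_j$. A path from $(0,z)$ to $(J,z')$ with steps $b^1,\dots,b^J$ has length

$$J+\theta\cdot(z'-z)+\sum_{j,i}(\rho_j-\theta_i)b^j_i .$$

So each line is the unique shortest path between its ends.

Let $F$ be the line–edge incidence matrix, with rows indexed by the pairs $(z,\theta)$. It has $n=J^3$ rows and at most $16n$ columns, and $\operatorname{tr}FF^{\mathsf T}=nJ$. Also

$$\operatorname{tr}(FF^{\mathsf T})^2=\sum_p\ \sum_{e\in p}\ \sum_{p'\ni e}|p\cap p'|,$$

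where $p$ and $p'$ range over lines.

Fix $p$, with direction $\theta$, and let $e$ be its $j$th edge. For each $\theta'$, at most one line $p'$ of direction $\theta'$ contains $e$. By uniqueness of shortest paths, $p\cap p'$ is a single subpath. So $|p\cap p'|$ is at most the length of the run of layers around $j$ in which $\theta$ and $\theta'$ take equal steps.

If $\|\theta-\theta'\|_\infty=\delta\ge1$, the steps differ in each layer independently with probability at least $\delta/k$. The run then has expected length at most $2k/\delta$. There are at most $8\delta$ such directions $\theta'$, and $\theta'=\theta$ contributes $J$. So the innermost sum has expectation at most $J+16k^2=17J$. Fix the $\rho_j$ so that $\operatorname{tr}(FF^{\mathsf T})^2\le17nJ^2$.

Let $N$ be the number of eigenvalues of $FF^{\mathsf T}$ that are at least $J/2$. They sum to at least $nJ/2$, so Cauchy–Schwarz gives $N\ge n/68$. By Cauchy–Binet, the squares of the $N\times N$ minors of $F$ sum to the $N$th elementary symmetric function of the eigenvalues. This is at least $(J/2)^N$. There are at most $2^{17n}\le2^{1156N}$ such minors, so one of them is as large as claimed. □

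**From a determinant to a ratio.** Fix an $N\times N$ matrix $D$. A *$D$-system* consists of real unknowns and equations of two kinds.

- A *plain* equation equates two sums of unknowns. Repetitions and empty sums are allowed. Its cost is its number of terms.
- A *block* equation has the form $x'=Dx$ for two $N$-tuples of unknowns. Its cost is $N$.

The *size* of the system is the number of unknowns plus the total cost. The next proof uses a sieve in the style of Ekedahl [11], the rounding of Babai [6], and Yao's method of grouping terms by their coefficients [27].

LEMMA 5.2. *Let $D$ be a nonsingular $0/1$ matrix of order $N\ge2$, and let $R\ge\max(N^2,100)$ be an integer. There is a $D$-system of size $O(RN)$ whose solutions are the multiples of one vector $\xi$, with two coordinates satisfying $\xi_{\rm small}=1$ and $\xi_{\rm big}\ge|\det D|^R$.*

*Proof.* Let $b_1,\dots,b_N$ be the rows of $D^R$, and put $Y=R^3$. For $i=1,\dots,N-1$ in turn, we replace $b_i$ by $r_i=b_i+c^i$, where $c^i$ is an integer vector with $\|c^i\|_\infty\le Y$. We maintain two properties: the absolute value of the determinant does not decrease, and $r_1,\dots,r_i$ are independent modulo every prime.

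The determinant is affine in $c=c^i$. So we can fix a sign for each coordinate such that every $c$ with these signs preserves the first property. Choose the $|c_j|$ independently and uniformly from $\{1,\dots,Y\}$. Every minor that can arise has absolute value at most $(2N^{R+1})^N\le2^{2R^2}$. If it is nonzero, it has at most $2R^2$ prime factors.

Call a prime $p$ *bad* if $r_i$ lies in the span of $r_1,\dots,r_{i-1}$ modulo $p$. This span has codimension at least two, so $p$ is bad with probability at most $(\lceil Y/p\rceil/Y)^2$. Since $\sum_pp^{-2}<0.46$ and $Y\ge10^6$, the primes $p\le Y$ contribute at most $\sum_{p\le Y}(1/p+1/Y)^2<1/2$.

For larger primes, fix a nonzero maximal minor $\delta$ of $r_1,\dots,r_{i-1}$, on a column set $I$. For $i=1$ take $\delta=1$ and $I=\emptyset$. The primes $p>Y$ dividing $\delta$ contribute at most $2R^2/Y^2$.

Choose distinct $j,j'\notin I$. Let $\omega$ and $\omega'$ be the minors of $r_1,\dots,r_i$ on $I\cup\{j\}$ and $I\cup\{j'\}$. A bad prime divides both. Up to terms depending only on the coordinates of $c$ in $I$, they equal $\pm\delta c_j$ and $\pm\delta c_{j'}$. Hence $\omega=0$ with probability at most $1/Y$. Condition on all coordinates except $c_{j'}$, with $\omega\ne0$. Each prime factor $p>Y$ of $\omega$ that does not divide $\delta$ divides $\omega'$ with probability at most $1/Y$.

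So some prime $p>Y$ is bad with probability at most $(4R^2+1)/Y<1/2$. Some choice of $c$ therefore has no bad prime, which completes the step.

Let $v$ be the vector of signed maximal minors of $r_1,\dots,r_{N-1}$. It spans their kernel, and its entries have greatest common divisor $1$. After a change of sign if necessary, $b_N\cdot v\ge|\det D|^R$. Take $N$-tuples of unknowns $x^0,\dots,x^R$ and the equations

$$x^t=Dx^{t-1}\quad(1\le t\le R),\qquad x^R_i+c^i\cdot x^0=0\quad(1\le i<N).$$

Express each product $|c^i_j|\,x^0_j$ by $O(\log R)$ doublings and additions. This gives a $D$-system of size $\nu=O(RN+N^2\log R)=O(RN)$. Its solutions are the multiples of an integer vector $\xi$ with $x^0=v$. Take $x_{\rm big}=x^R_N$, whose value at $\xi$ is $b_N\cdot v$.

It remains to create $x_{\rm small}$. The entries of $\xi$ are coprime, so some integer vector $z^0$ has $z^0\cdot\xi=1$. Let $\Theta$ be the coefficient matrix of the system. Each of its columns has $\ell_1$ norm at most $\nu$. Since $z^0-\xi/\|\xi\|_2^2$ is orthogonal to $\xi$, it equals $\Theta^{\mathsf T}\zeta$ for some real vector $\zeta$. Round $\zeta$ to a nearest integer vector $\bar\zeta$, and put

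$$z=z^0-\Theta^{\mathsf T}\bar\zeta=\xi/\|\xi\|_2^2+\Theta^{\mathsf T}(\zeta-\bar\zeta).$$

Then $z$ is integral, $z\cdot\xi=1$, and $\|z\|_\infty\le1+\nu/2\le\nu$.

Number all the unknowns so far as $x_j$. Add new unknowns $s_1,\dots,s_\nu$ and $x_{\rm small}$, with the equations

$$s_t=s_{t+1}+\sum_{j:\,|z_j|=t}\operatorname{sign}(z_j)\,x_j,\qquad x_{\rm small}=\sum_ts_t,$$

where $s_{\nu+1}=0$. After rearranging, these are plain equations of total cost $O(\nu)$. They give $x_{\rm small}=z\cdot x$. □

**From a linear system to tolls.** Encoding linear equations in multicommodity networks goes back to Itai [18]. The difficulty here is that the owner may also toll the connecting edges. We neutralize these tolls with one extra source.

LEMMA 5.3. *Let $D$ come from Lemma 5.1. Consider a $D$-system of size $\nu$ whose solutions are the multiples of $\xi$, where $\xi_{\rm small}=1$ and $\xi_{\rm big}=Z>0$. Then some network with $O(\nu)$ edges and at most $k^4+3$ sources has a unique optimal congestion, with path latencies at most $1$, that satisfies conclusions 1 and 2 of Theorem 5.1. If there are no block equations, three sources suffice.*

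*Proof.* We build a graph with auxiliary lengths $y^\circ\ge0$. Edges of length zero are called *null*. A *wire* is a three-edge path whose outer edges are null and whose two inner vertices, its *tail* and *head*, are new. Its *value* is the length of its middle edge. We use the same name for a wire and its value. There are three special sources $H,S,S'$, and all demands are $1$.

*Unknowns.* For each unknown $x$, take two separate wires $x^+$ and $x^-$. We require every plain equation to hold with $x^+-x^-$ in place of $x$.

*Blocks.* For each starting vertex $z$ in Lemma 5.1, create one source $S_z$, shared by all blocks. For each equation $x'=Dx$, take two copies $\Gamma^\pm$ of $\Gamma$, with each edge $e$ replaced by a wire $e^\pm$. Join $S_z$ by null edges to the copies of $z$.

Let the $i$th row of $D$ be a line starting at $z$. In each copy, add a new sink $t$, a null edge from the end of the line to $t$, a wire $b_i^\pm$ from $S_z$ to $t$, and a commodity $(S_z,t)$. We require

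$$b_i^+-b_i^-=x_i'^+-x_i'^-,\qquad e^+-e^-=\begin{cases}x_j^+-x_j^-&\text{if $e$ is the $j$th column of $D$,}\\0&\text{if $e$ is not a column of $D$.}\end{cases}$$

*Tests.* For $i=1,2$, take a wire $T_i$ with tail $u_i$, and identify its two ends into one vertex $t_i$, forming a directed triangle. Add a *slow* edge $u_it_i$ of length $1/2$. Add a null edge $S'u_1$, a wire $T$ from $S'$ to $u_2$, and the commodities $(S,t_1)$ and $(S',t_2)$. We require

$$T_1=T_2=x_{\rm small}^+-x_{\rm small}^-,\qquad T=x_{\rm big}^+-x_{\rm big}^-.$$

*Requirements.* Rearrange each requirement above as an equality between two nonempty sums of values. For each one, add a new sink $t$, two chains of new wires from $S'$ to $t$ with one wire per term, and a commodity $(S',t)$. For each new wire, add a sink $t'$ and a commodity $(S,t')$. Join the head of the new wire, and the head of the wire it represents, to $t'$ by null edges.

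*The sources $S$ and $H$.* Join $S$ to the tail of every wire by a null edge, and add a commodity from $S$ to every head. Finally, join $H$ to every other vertex $v$ by a null edge, and add the commodity $(H,v)$.

Since $\Gamma$ has $O(N)$ edges, the whole graph has $O(\nu)$ edges.

We now fix the values, using a large number $M$.

- The wire $x^\pm$ gets $M\pm\xi_x/2$.
- The wire $e^\pm$ gets $M$ times the length of $e$ in $\Gamma$, plus $\pm\xi_{x_j}/2$ if $e$ is the $j$th column of $D$.
- The wire $b_i^\pm$ gets the resulting length of its line.
- The wires $T_1,T_2,T$ get $1,1,Z$.
- A chain wire gets the value of the wire it represents.

All requirements hold. For large $M$ all values are positive, and the lines remain shortest paths in their copies.

Apart from edges leaving $H$, no edge enters a source, and the only edge entering a head is the middle edge of its wire. This gives the following description of the $y^\circ$-shortest paths.

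- For $(H,v)$, they are the paths of null edges.
- For $(S,t')$, they include the direct paths through the two compared wires. For $S$ and a head, they include the direct path through that wire. In both cases, each shortest path has exactly one non-null edge, and it is a middle edge.
- For $(S',t)$, they are the two chains.
- For $(S_z,t)$, they include the line and the wire $b_i^\pm$.
- For a test commodity, the shortest path is unique. It reaches $u_i$ by the edge $Su_1$ or the wire $T$, and then takes the slow edge.

The null edges form an acyclic graph. Choose $\pi^\circ$ strictly increasing along them, with range smaller than every positive length. Then $w_{uv}=y^\circ_{uv}+\pi^\circ(v)-\pi^\circ(u)$ is positive and has the same shortest paths as $y^\circ$.

Put $\lambda=1$ on the two slow edges and $\lambda=0$ elsewhere. Every edge lies on a geodesic, and only the two test geodesics contain a slow edge. So Lemma 4.1 applies. No path meets both triangles, so path latencies at the optimum are at most $1$.

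Suppose that $\tau$ enforces the optimum. Put $\pi(H)=0$, $\pi(v)=\tau_{Hv}$ for $v\ne H$, and

$$y_{uv}=\tau_{uv}+\pi(u)-\pi(v).$$

By Lemma 4.1, the geodesics of each commodity have equal $y$-length. The commodities from $H$ show that $y$ vanishes on null edges. Those from $S$ and $S'$ then show that the $y$-values of the wires meet all requirements. Those from the $S_z$ show that $b_i^\pm$ is the sum of the values along its line.

Hence the differences $x^+-x^-$ of the $y$-values solve the system. So $T_1$ and $T_2$ have a common $y$-value $\gamma$, and $T$ has $y$-value $Z\gamma$. Potentials cancel around a cycle, so $\gamma\ge0$ is the total toll of each triangle.

Let $X_1$ be the toll of the edge $Su_1$, and let $X_2$ be the total toll of the three edges of $T$. The edges $Su_2$ and $S'u_1$ are null, so

$$X_1+X_2=Z\gamma+\pi(u_1)-\pi(S)+\pi(u_2)-\pi(S')=Z\gamma+\tau_{Su_2}+\tau_{S'u_1}\ge Z\gamma .$$

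A user of the $i$th test commodity has latency $1$ and pays at least $X_i$. Along the triangle she would have latency $0$ and pay at most $X_i+\gamma$. Therefore

$$U(1,X_i)\le U(0,X_i+\gamma)\qquad(i=1,2).$$

For $U=\ell+x$ this gives $\gamma\ge1$. Four edges then have total toll at least $Z$, which proves conclusion 1.

For $U=\varepsilon\ell+\ln(1+x)$ it gives $\gamma\ge\varepsilon(1+X_i)$. Summing over $i$ yields $2\gamma\ge2\varepsilon+\varepsilon Z\gamma$. This is impossible when $\varepsilon Z\ge2$, which proves conclusion 2. □

*Proof of Theorem 5.1.* Lemmas 5.1–5.3 give a network with at most $CRN$ edges and $Z\ge(c_0k)^{RN}$, for an absolute constant $C\ge1$. Take

$$k=\lfloor(K/C)^{1/18}\rfloor,\qquad R=\lfloor m/(CN)\rfloor .$$

If $K$ exceeds a suitable constant $K_0$, then $k\ge3$, $k^4+3\le K$, and $c_0k\ge K^{1/20}$. Also $CN^3\le K\le m$, so $R\ge N^2\ge100$. Since $RN\ge m/(2C)$, we get $Z\ge K^{m/(40C)}$.

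If $3\le K\le K_0$, apply Lemma 5.3 to a chain of $\Theta(m)$ plain equations $x_{t+1}=x_t+x_t$. This uses three sources and gives $Z=2^{\Omega(m)}=K^{\Omega(m)}$. □

## 6 General Congestion Games

Now let $E$ be any set of $m$ resources, and let each $\mathcal P_i$ be any nonempty family of subsets of $E$. A user of type $a$ has disutility $U_a(p,g,x)$ for choosing $p$ and paying $x$ when the congestion is $g$. We assume measurability in $a$, and that $U_a$ is continuous and strictly increasing in $x$. The dependence on $p$ and $g$ is arbitrary. This covers the type-dependent, nonseparable and nonadditive latencies considered in [13], in nonatomic versions of Rosenthal's games [21].

THEOREM 6.1. *Let $g$ be minimally feasible and $0\le B<\infty$. Suppose that every user of every commodity $i$ satisfies*

$$U_a(q,g,x)\le U_a(p,g,x+B)\qquad\text{for all }p,q\in\mathcal P_i\text{ and }0\le x\le2m^{2+m/2}B .$$

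*Then $g$ is enforced by tolls that are at most $2m^{1+m/2}B$.*

*Proof.* If $B=0$, zero tolls make every user indifferent. Otherwise, note that the first construction in Lemma 3.1 does not use the graph. So Lemmas 3.1 and 3.2 hold with $\Delta=m^{m/2}$. Take $c_a(p,\tau)=U_a(p,g,\tau(p))$. As in Theorem 3.1, the hypothesis makes every minimizing strategy $B$-cheap. Lemma 3.2 and minimal feasibility then give a Nash flow with congestion $g$. □

Numbers of order $m^{\Theta(m)}$ are known to arise from dense sign matrices, by the work of Håstad [17] and of Alon and Vũ [1]. Theorem 5.1 with $K=m$ shows that tolls of this order are already needed in networks with $m$ edges and identical linear users.
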